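\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\HP}{H({\cal P})}

\title{Near-Optimality of Tree-based Group Key Management in the Random Oracle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A key tree renews the key of a multicast group with about $\HP$ ciphertexts per withdrawal, where $\HP$ is the entropy of the withdrawal distribution. Known lower bounds on this cost assume that messages are composed by prescribed symbolic operations. We remove that assumption in the random oracle model with independent private keys. Suppose that a group of $n\ge4$ members undergoes $T\ge n$ independent random replacements, that the honest parties make at most $Q$ oracle queries, where $Q\ge nT$, and that the group key resists $2^\lambda$ queries and guesses by the colluding withdrawn members, where $\lambda\ge64\log n\log Q$. Then every scheme must broadcast $\lambda(c_1\HP/\log\log n-c_2)$ bits per replacement on average, set-up included, where $c_1,c_2>0$ are absolute constants. For uniform withdrawals, key trees are therefore optimal within a factor $O(\log\log n)$. We also show that the entropy itself is not a lower bound: for uniform withdrawals, a scheme using hashing and XOR achieves forward and backward security with at most $0.947\log_2n+O(\sqrt{\log n})$ ciphertexts per replacement on average.
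\end{abstract}

\section{Introduction}

The members of a secure multicast group share a key, which a server must replace over a public channel whenever the membership changes. The basic question is how many bits this takes.

The Logical Key Hierarchy (LKH) scheme \cite{Wallner,Wong} arranges the keys in a tree, and the variant of Canetti et al.\ \cite{Canetti} sends one ciphertext per level. Poovendran and Baras \cite{PB} related the average cost of a key tree to the entropy $\HP$ of the withdrawal distribution. Sel\c{c}uk and Sidhu \cite{SS} gave rules for growing such a tree, and Sakai and Yamamoto \cite{SY} proved that the trees grown by one of these rules cost $\HP+O(1)$ when the withdrawal probabilities have bounded ratio. In these works, optimality means optimality among key trees.

Logarithmic lower bounds for wider classes were obtained in \cite{YL,SSV}. Micciancio and Panjwani \cite{MP} proved a tight bound of about $\log n$ ciphertexts\footnote{Logarithms are to base 2.} for schemes built from nested encryption and pseudorandom generators. Anastos et al.\ \cite{Anastos} treated batched replacements and allowed pseudorandom functions, dual pseudorandom functions and secret sharing. All these bounds are symbolic: a key is an indivisible object to which only the listed operations apply. They do not cover a scheme that cuts keys into bits or applies an arbitrary code to them. The black-box bound of \cite{Bienstock} concerns a different problem, in which there is no trusted server.

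In this paper we bound the cost of schemes whose only cryptographic tool is an ideal hash function, that is, a random oracle. Messages may be arbitrary bit strings, and storage and computation between queries are unlimited. Some restriction on the tools is needed, since pairing-based broadcast encryption has ciphertexts of constant size \cite{BGW}. We prove that a scheme with $\lambda$ bits of security costs at least
\[
\lambda\left(c_1\frac{\HP}{\log\log n}-c_2\right)
\]
bits per replacement over $T\ge n$ replacements, provided that $\lambda\ge64\log n\log Q$, where $Q\ge nT$ bounds the honest queries. The proviso holds for large $\lambda$ whenever $Q$ is polynomial in $\lambda$. To our knowledge, no bound exceeding a constant number of key lengths was known in this model.

We also construct a scheme that sends fewer than $0.947\log n+O(\sqrt{\log n})$ ciphertexts per replacement when withdrawals are uniform. Thus the entropy bound for key trees cannot be extended to all schemes with coefficient one.

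Two kinds of security are usually required.
\begin{itemize}
\item{[Forward Security]} Former members cannot obtain later group keys.
\item{[Backward Security]} New members cannot obtain earlier group keys.
\end{itemize}
The lower bound assumes only forward security, against the coalition of withdrawn members. The new scheme has both properties, even when former and future members collude.

Section II defines the model and recalls the LKH scheme. The lower bound is derived in Section III, and the new scheme is described in Section IV. Two proofs are placed in the appendix.

\section{Group Key Management Schemes}

The group has $n$ seats, each occupied by one member. Let ${\cal P}=(p_1,\dots,p_n)$ be a probability distribution, and let $\HP=-\sum_ip_i\log p_i$. Round $0$ is the set-up. In each round $t=1,\dots,T$, a seat $J_t$ is drawn from ${\cal P}$ independently of everything else. Its occupant withdraws and a new member takes the seat.

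The \emph{oracle} assigns an independent fair bit to every point of a finite set, and a query returns one such bit. Each member has a \emph{private key}, which is an independent uniform string of any fixed length and is known to the server. It includes any coins that the member uses, so members are deterministic.

In round $t$ the server learns $J_t$, tosses coins, makes queries, chooses a group key $K_t$, and broadcasts a message $F_t$. The seats drawn and messages sent so far form the \emph{public history}. Given the preceding history, $F_t$ belongs to a prefix-free set. Each current member then reads the public history, makes queries, and outputs a key. All strings have bounded length. Let $Q$ bound the total number of queries by the server and all members. The \emph{cost} is
\begin{equation}
C\equiv\frac1T\sum_{t=0}^T\E|F_t|.
\end{equation}
A confidential message to one member is covered by this model, since it can be broadcast under a one-time pad taken from the private key.

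A scheme is \emph{$\lambda$-secure} if the following hold for every $t$.
\begin{enumerate}
\item With probability at least $3/4$, all current members output $K_t$.
\item Let an adversary be given the public history up to round $t$ and the private keys of all members withdrawn so far. If it makes at most $2^\lambda$ queries and lists at most $2^\lambda$ strings, its list contains $K_t$ with probability at most $1/4$.
\end{enumerate}

For constructions, we use keys of $\ell=\lambda+3$ bits and write $f(x)$ for a block of $\ell$ oracle bits addressed by a key $x$ and a public label. Every use of $f$ has its own label, which we omit. A key $y$ is \emph{derived from} $x$ if $y=f(x)$. It is \emph{sent under} $x$ if the ciphertext $y\oplus f(x)$ is broadcast.

In the LKH scheme, the private keys are the leaves of a binary tree and the group key is the root. When a leaf changes, each key above it is derived anew from the key of one child and sent under the key of the other \cite{Canetti}. A Huffman tree has average depth at most $\HP+1$, and the set-up takes $n-1$ ciphertexts. Hence, for $T\ge n$,
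\begin{equation}
C\le(\lambda+3)(\HP+2).\label{tree}
\end{equation}

\section{Analysis of Arbitrary Schemes}

In this section we fix a $\lambda$-secure scheme with
\begin{equation}
n\ge4,\qquad T\ge n,\qquad Q\ge nT,\qquad\lambda\ge64\log n\log Q.\label{hyp}
\end{equation}

The proof follows an observer who replays the computation of each withdrawn member. The bits that it reads are independent and fair, so any ability to predict them must have been paid for by broadcast bits. We show that the computation of a withdrawing member has typically become predictable by $\lambda/4$ bits on each of many time scales. The observer is based on the heavy-query learner of Impagliazzo and Rudich \cite{IR} and Barak and Mahmoody \cite{BM}. Geometric time scales come from the chronogram method of Fredman and Saks \cite{FS}.

First, let each member, after computing its output $K$, query a point $\langle K\rangle$ in an otherwise unused part of the oracle. This does not affect security and adds at most $2Q$ queries. From now on we write $Q$ for $3Q$, so that $\lambda\ge32\log n\log Q$. We may assume that no member repeats a query. Let $\cQ$ be the random set of all points queried by the server or by members in rounds $0,\dots,T$. Put
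\begin{equation}
r=4\lceil\log n\rceil^3,\quad h=\left\lfloor\frac{\log n}{\log r}\right\rfloor-1,\quad g=\frac\lambda{4h},\quad\delta_j=2^{-\lambda/2-jg}\quad(0\le j\le h).
\end{equation}
Until Theorem \ref{main}, we assume that $h\ge1$ and that $r^{h+1}$ divides $T$. Note that $r^{h+1}\le n$ and $g\ge8\log Q$.

The observer acts as follows, where $W$ always denotes its current view.

\begin{algo}\label{obs}
For $t=0,\dots,T$:
\begin{enumerate}
\item If $t\ge1$, learn $J_t$ and read the private key of the withdrawn member bit by bit. Replay that member up to round $t-1$, reading each queried point that is still unread.
\item Learn $F_t$.
\item Let $j\le h$ be the largest integer such that $r^j$ divides $t$. While some unread point $y$ has $\Pr\{y\in\cQ\mid W\}\ge\delta_j$, read the first such point.
\end{enumerate}
\end{algo}

Let $V_t$ be the view after round $t$, and let $E_t$ be the set of oracle points read by then. In conditional probabilities, points and strings are treated as constants, and their actual values are substituted afterwards. Step 3 ensures that
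\begin{equation}
\Pr\{y\in\cQ\mid V_t\}<\delta_j\qquad\text{if $y\notin E_t$ and $r^j$ divides $t$}.\label{light}
\end{equation}
The observer does not influence the honest execution, which can therefore be sampled first. This gives the following property.

\smallskip
\noindent$(*)$ \emph{Given the honest execution and $V_t$, the oracle bits outside $\cQ\cup E_t$ are independent and fair.}
\smallskip

Each point read in Step 3 lies in $\cQ$ with conditional probability at least $\delta_h=2^{-3\lambda/4}$. Thus $\E|E_T|\le Q+Q/\delta_h$, and $\Pr\{|E_T|>2^\lambda\}\le1/20$. An adversary can run the observer for at most $2^\lambda$ queries and list all $K$ with $\langle K\rangle\in E_t$. Hence
\begin{equation}
\Pr\{\text{all members output $K_t$, and }\langle K_t\rangle\notin E_t\}\ge\frac34-\frac14-\frac1{20}>\frac25.\label{secret}
\end{equation}

When the observer with view $W$ reads a key bit or an oracle bit $Y$, we call $d=\log(2\Pr\{Y\mid W\})$ the \emph{saving}. Its expectation given $W$ is nonnegative.

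\begin{lem}\label{budget}
The expected sum of all savings is at most $CT$.
\end{lem}
\begin{IEEEproof}
A final view with $k$ bits read prescribes all the seats and $k$ distinct fair bits. Its probability is therefore at most $2^{-k}\prod_tp_{J_t}$. By the chain rule, the same probability equals
\[
\prod_tp_{J_t}\prod_t\Pr\{F_t\mid W\}\prod_{\text{bits read}}\Pr\{Y\mid W\}.
\]
Hence $\sum d\le-\sum_t\log\Pr\{F_t\mid W\}$. The right side has expectation $\sum_tH(F_t\mid W)\le\sum_t\E|F_t|$.
\end{IEEEproof}

The \emph{transcript} of a member $u$ is its private key followed by its queries and their answers. Suppose that $u$ is a member in round $t$, and let $\xi$ be a prefix of its transcript up to round $t$. Let $\|\xi\|_t$ be the number of key bits in $\xi$ plus the number of its points outside $E_t$. Define
\begin{equation}
\kappa_t(\xi)\equiv\|\xi\|_t+\log\Pr\{\text{the transcript of $u$ begins with }\xi\mid V_t\}.
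\end{equation}
This is the total saving that the observer would make by replaying $\xi$ after round $t$. It is zero for the empty prefix.

Suppose that $\xi$ is followed, still within rounds up to $t$, by a query $z\notin E_t$. Let ${\cal E}$ be the event that $z\in\cQ$ while no point of $\xi$ outside $E_t$ is in $\cQ$. For $t'>t$, we say that $\xi$ is \emph{revealing between $t$ and $t'$} if $\Pr\{{\cal E}\mid V_{t'}\}\ge1/Q$. Recall that $\xi$ and $z$ are constants here, so this condition describes what the observer believes about these points.

\begin{lem}\label{gain}
Let $s=6\log Q$. With probability at least $1-1/Q$, the following hold for every member $u$, all rounds of its membership, and all prefixes of its transcript up to round $t$.
\begin{enumerate}
\item[(a)] If $\xi'$ extends $\xi$, then $\kappa_t(\xi')\ge\kappa_t(\xi)-s$.
\item[(b)] If $\xi$ is revealing between $t$ and $t'$, then $\kappa_{t'}(\xi)\ge\kappa_t(\xi)+\lambda/2-\log Q-s$.
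\end{enumerate}
\end{lem}
\begin{IEEEproof}
There are at most $6Q^4$ choices of the member, the rounds and the lengths of the prefixes. It suffices to show that each choice fails with probability at most $2^{-s}$.

(a) Condition on $V_t$ and $\xi$, and let $k=\|\xi'\|_t-\|\xi\|_t$. Then $2^{\kappa_t(\xi)-\kappa_t(\xi')}=2^{-k}/\Pr\{\xi'\mid V_t,\xi\}$. The possible extensions $\xi'$ are leaves of a decision tree in the unread bits, so Kraft's inequality gives
\begin{equation}
\E\,2^{\kappa_t(\xi)-\kappa_t(\xi')}\le1.\label{kraft}
\end{equation}
Markov's inequality proves (a).

(b) Condition on $V_t$ throughout, and fix $\xi$, which determines $z$. Let $\xi$ have $k$ points outside $E_t$, and let ${\cal A}$ be the event that the oracle agrees with $\xi$ on them. Let $v$ range over the values of $V_{t'}$ that agree with $\xi$, in which $u$ is still a member, and for which $\xi$ is revealing. Suppose that $m(v)$ of the $k$ points have been read in $v$. By Bayes' rule,
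\[
2^{\kappa_t(\xi)-\kappa_{t'}(\xi)}=2^{m(v)}\Pr\{v\}/\Pr\{v\mid\xi\}.
\]
The expectation of this quantity given $\xi$, restricted to these $v$, is
\begin{align*}
\sum_v2^{m(v)}\Pr\{v\}&\le Q\sum_v2^{m(v)}\Pr\{v,{\cal E}\}
=Q\,2^k\sum_v\Pr\{v,{\cal E},{\cal A}\}\\
&\le Q\,2^k\Pr\{{\cal E},{\cal A}\}=Q\Pr\{{\cal E}\}\le Q\,2^{-\lambda/2},
\end{align*}
where the sums may be restricted to $\Pr\{v\mid\xi\}>0$. Both equalities follow from $(*)$, because on ${\cal E}$ the $k$ points lie outside $\cQ$. The last inequality is (\ref{light}) with $j=0$. Markov's inequality proves (b).
\end{IEEEproof}

We now look for revealing prefixes. Fix a \emph{level} $j\in\{1,\dots,h\}$ and put $R=r^{j+1}$. Divide the rounds $1,\dots,T$ into \emph{blocks} $(a,a+R]$, and divide each block into $r$ \emph{sub-blocks} $(b,b+R/r]$.

Consider one block. A seat is \emph{single} if it is drawn exactly once in the block. For a single seat $i$, take the transcript up to round $a$ of its round-$a$ occupant. Let $x_i$ be the first query in it that lies outside $E_a$ and was also made, up to round $a$, by the round-$a$ occupant of another seat drawn in the block. Let $X_i$ be the prefix before $x_i$, or the whole of this transcript if $x_i$ does not exist. Two consequences of the definition will be used.
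\begin{itemize}
\item Different prefixes $X_i$ have no common point outside $E_a$.
\item $x_i$ and $X_i$ depend on the draws in the block only through their multiset.
\end{itemize}

A sub-block is \emph{disturbed} for a single seat $i$ if the observer reads a point of $X_i$ during it, before seat $i$ has been drawn in the block and before Step 3 of the last round of the sub-block. Let $N_i$ be the number of disturbed sub-blocks, with $N_i=0$ if $i$ is not single.

\begin{lem}\label{disturb}
If $\Delta$ is the expected sum of the savings in the block, then
\[
\sum_i\E N_i\le\frac2g\,(6\Delta+6R\log Q+rR).
\]
\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

For a round $\tau$, let $(a,a+R]$ and $(b,b+R/r]$ be the block and sub-block of level $j$ that contain it, and let $i=J_\tau$. Level $j$ is \emph{good} for $\tau$ if:
\begin{enumerate}
\item[(G1)] $a+R/2<\tau\le a+3R/4$, seat $i$ is single, and $x_i$ exists;
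\item[(G2)] $x_i$ was queried, up to round $a$, by a member who withdraws in $(a,b]$;
\item[(G3)] no point of $X_i$ lies in $E_{\tau-1}\setminus E_b$.
\end{enumerate}
Let $L_\tau$ be the number of good levels, and let $\bar L=T^{-1}\sum_\tau\E L_\tau$.

\begin{lem}\label{many}
If $C\le\lambda\log n$, then $\bar L\ge\HP/(40\log r)-55$.
\end{lem}
\begin{IEEEproof}
Let $\tau$ lie in the third quarter of its block, so that $b\ge a+R/2$. Condition on $J_\tau=i$, where $p_iR\le1/2$. Seat $i$ is single with probability at least $1/2$. The event in (\ref{secret}) for $t=a$ is independent of the draws in the block. When both events occur, $x_i$ exists, since $\langle K_a\rangle$ is a candidate for it.

Now condition also on the oracle, the private keys, the server's coins, $J_1,\dots,J_a$, and the multiset of draws in the block. At least one of the other $R-1$ draws is of a seat whose round-$a$ occupant queried $x_i$. These draws are in uniformly random order, so that draw falls in the first half of the block with probability at least $1/2$. Then (G2) holds. Thus (G1) and (G2) hold at level $j$ for an expected number of at least $T\mu_j/40$ rounds, where
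\[
\mu_j=\sum_{i:\ p_ir^{j+1}\le1/2}p_i.
\]
Seat $i$ contributes to at least $\min\{\log(1/p_i),\log n\}/\log r-3$ of the sums $\mu_1,\dots,\mu_h$. Since $\sum_{p_i<1/n}p_i\log(1/np_i)<1$, we obtain $\sum_j\mu_j\ge\HP/\log r-4$.

If (G1) holds but (G3) fails, the sub-block containing $\tau$ is disturbed for $i$. Condition on the data listed above, but not on $J_\tau$. Suppose that a sub-block in the third quarter is first disturbed for $i$ in round $t$. This event is determined by the draws up to round $t$. Given those draws, the round in which $i$ is drawn is uniform on $(t,a+R]$. It lies in the same sub-block with probability at most $(R/r)/(R/4)=4/r$. The expected number of such failures in a block is therefore at most $(4/r)\sum_i\E N_i$. By Lemmas \ref{budget} and \ref{disturb}, the total over all blocks and levels is at most
\[
\frac{8hT}{gr}\,(6C+6\log Q+r)\le(48+2+4)T.
\]
Here we used $C\le4hg\log n$, $h\le\log n$, $r\ge4\log^3n$ and $g\ge8\log Q$. Subtracting these failures proves the lemma.
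\end{IEEEproof}

\begin{lem}\label{chain}
$C\ge(\lambda/4)(\bar L-2)$.
\end{lem}
\begin{IEEEproof}
Let $u$ withdraw in round $\tau$, and let $\kappa^{(\tau)}$ be $\kappa_{\tau-1}$ of its whole transcript. Since $J_\tau$ is independent of the past, $\kappa^{(\tau)}$ equals the sum of the savings in Step 1 of round $\tau$. The savings in Step 3 have nonnegative expectation. Hence $\sum_\tau\E\kappa^{(\tau)}\le CT$.

List the $L=L_\tau$ good levels in decreasing order. For the $m$th of them, let $a_m$, $b_m$, $x^{(m)}$ and $X^{(m)}$ be the objects in (G1)--(G3). Put $a_{L+1}=\tau-1$. The blocks of a lower level refine the sub-blocks of a higher one, so $a_m<b_m\le a_{m+1}$. By (G1), $u$ is a member from round $a_1$ to round $\tau-1$.

Let $y_1,\dots,y_k=x^{(m)}$ be the queries of $u$ up to $x^{(m)}$ that lie outside $E_{a_m}$. By (G2), the view $V_{a_{m+1}}$ shows with certainty that $y_k\in\cQ$. Given this view, some $y_l$ is therefore the first of $y_1,\dots,y_k$ in $\cQ$ with probability at least $1/Q$. Call it $z_m$, and let $\xi_m$ be the prefix before it. Then $\xi_m$ is revealing between $a_m$ and $a_{m+1}$. Since $1/Q>\delta_0$, (\ref{light}) gives $z_m\in E_{a_{m+1}}\setminus E_{a_m}$.

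For $m\ge2$, it follows that $z_m\in E_{\tau-1}\setminus E_{b_{m-1}}$. So $z_m$ is not a point of $X^{(m-1)}$ by (G3), and it is not $x^{(m-1)}$ by (G2). Thus $z_m$ comes after $x^{(m-1)}$, and $\xi_m$ extends $\xi_{m-1}$. Let $\xi_0$ be the empty prefix. On the event of Lemma \ref{gain},
\[
\kappa_{a_{m+1}}(\xi_m)\ge\kappa_{a_m}(\xi_{m-1})+\lambda/2-\log Q-2s\ge\kappa_{a_m}(\xi_{m-1})+\lambda/4.
\]
Summing over $m$ and using part (a) once more gives $\kappa^{(\tau)}\ge L_\tau\lambda/4-s$.

The exceptional event contributes at most $h/Q\le1$ to $\E L_\tau$. The argument for (\ref{kraft}) gives $\E\,2^{-\kappa^{(\tau)}}\le1$, so the negative part of $\kappa^{(\tau)}$ has expectation less than $2$. Hence $\E\kappa^{(\tau)}\ge(\lambda/4)(\E L_\tau-1)-s-2$. Finally, $s+2\le\lambda/4$.
\end{IEEEproof}

These lemmas give the main result.

\begin{thm}\label{main}
For every distribution ${\cal P}$, every $\lambda$-secure scheme that satisfies (\ref{hyp}) has cost
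\begin{equation}
C\ge\lambda\left(c_1\frac{\HP}{\log\log n}-c_2\right),\label{lower}
\end{equation}
where one may take $c_1=1/2560$ and $c_2=8$.
\end{thm}
\begin{IEEEproof}
We have $\log r\le8\log\log n$. If $h<1$, then $\HP\le\log n<2\log r$ and the bound is trivial. Otherwise, stop the scheme after $T'$ rounds, where $T'$ is the largest multiple of $r^{h+1}$ not exceeding $T$. Since $T'\ge T/2$, the stopped scheme has cost $C'\le2C$. If $C'>\lambda\log n$, we are done. If not, Lemmas \ref{many} and \ref{chain} give $C'\ge(\lambda/4)(\HP/(40\log r)-57)$, which implies (\ref{lower}).
\end{IEEEproof}

The constants have not been optimized, and the content of the theorem is asymptotic. Whenever $\HP\ge(2c_2/c_1)\log\log n$, the cost (\ref{tree}) of the Huffman key tree is within a factor $O(\log\log n)$ of (\ref{lower}). In particular, if the withdrawal probabilities have bounded ratio, as in \cite{SY}, then $\HP=\log n-O(1)$ and the lower bound is $\Omega(\lambda\log n/\log\log n)$.

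\section{Extension of the LKH Scheme}

In this section ${\cal P}$ is uniform, so $\HP=\log n$. A withdrawal makes a whole path of keys obsolete, and the server can disclose all of them to the remaining members by sending just the old leaf key. We choose keys so that, once disclosed, they serve as ciphertexts for later rounds. Disclosing the secrets of revoked users appears in \cite{NP}. The reuse of transmitted bits is reminiscent of bits-back coding \cite{HvC} and stacked garbling \cite{HK}.

The rounds are divided into \emph{phases} of $M=\lceil n/\sqrt{\log n}\rceil$ rounds. In the first round of a phase, the server sends each current member a fresh leaf key under its private key and builds a \emph{main tree} on these $n$ leaves. A node with $m\ge5$ leaves has three children. Children $A$ and $B$ have $\lfloor2m/5\rfloor$ leaves each, and child $S$ has the rest. A node with two to four leaves has a fresh key, which is sent under each leaf key and renewed when one of them changes.

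At a node with three children, the key of $S$ is called the \emph{seed}. It generates a \emph{family} of keys as follows. The keys $b_M$ and $a_{1,M},\dots,a_{M,M}$ are derived from the seed. Then, for $e=M,\dots,1$ and, within each $e$, for $i=M,\dots,1$, we set
\begin{equation}
k_{e,i}=f(a_{e,i}),\qquad w_{e,i}=k_{e,i}\oplus f(b_e),\qquad
\begin{cases}a_{e,i-1}=w_{e,i}&\text{if }i\ge2,\\ b_{e-1}=w_{e,1}&\text{if }i=1.\end{cases}\label{family}
\end{equation}
As always, each use of $f$ has its own label. Thus the keys $a_{e,i-1}$ and $b_{e-1}$ are themselves ciphertexts under $b_e$.

We say that a child \emph{holds} a key in use that was sent under its current key. The node has two kinds of states.
\begin{itemize}
\item In the \emph{plain state}, $A$ holds a family key, the node key is derived from it, and $B$ holds the node key.
\item In the \emph{split state} $(e,i)$, $A$ holds $a_{e,i}$, $B$ holds $b_e$, and the node key is $k_{e,i}$.
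\end{itemize}
A child is \emph{hit} when a leaf below it changes. Its key then changes, and the node is updated as follows.

\begin{algo}\label{node}\mbox{}
\begin{enumerate}
\item If $S$ is hit, or the phase begins, generate a new family, set $e=0$, and send $b_0$ under the key of $A$. Then proceed as in case 2.
\item If $B$ is hit, derive a new node key from the key held by $A$, send it under the key of $B$, and enter the plain state.
\item If $A$ is hit in the split state $(e,i)$, send $a_{e,i+1}$ under the key of $A$ and enter the split state $(e,i+1)$.
\item If $A$ is hit in the plain state, increase $e$ by one. Send $a_{e,1}$ under the key of $A$ and $b_e$ under the key of $B$, and enter the split state $(e,1)$.
\end{enumerate}
\end{algo}

Members who join after the first round of a phase are kept in an ordinary \emph{side tree}, whose leaves are their private keys in order of arrival. It consists of perfect binary trees, with sizes given by the binary expansion of the number of arrivals. These are joined by a path, with the smallest tree nearest the root. Each new or renewed node gets a fresh key, which is sent under the keys of both children.

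In each round $t$ of a phase except the first, the server does the following.
\begin{enumerate}
\item It \emph{announces} the key of leaf $J_t$ of the main tree by sending it under the old main root key.
\item It gives that leaf a fresh key, which is sent to nobody, and updates the nodes above it from the bottom up.
\item If the withdrawn member is in the side tree, it replaces that leaf likewise and renews the keys above it. It then appends the new member to the side tree.
\end{enumerate}
At the end of every round, a fresh group key $K_t$ is sent under the main root key and, if the side tree is nonempty, under the side root key.

\begin{thm}\label{scheme}
Let ${\cal P}$ be uniform and let $T\ge n$. In this scheme, all members always obtain $K_t$, the running time is polynomial in $n$, $T$ and $\lambda$, and
\[
C\le(\lambda+3)\left(\gamma\log n+O(\sqrt{\log n})\right),\qquad\gamma=\frac{36/25}{\log5-4/5}<0.947.
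\]
The scheme is $\lambda$-secure. This remains true if the adversary attacking $K_t$ receives the history of all $T$ rounds and the private keys of everyone who is not a member in round $t$.
\end{thm}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Theorem \ref{scheme} does not contradict \cite{MP}, where messages are symbolic and withdrawals are chosen adversarially. The scheme needs much more storage and computation than LKH, and its purpose is to show that the coefficient of the entropy can be less than one. Whether the factor $\log\log n$ in Theorem \ref{main} can be removed remains open.

\appendix
\subsection{The proof of Lemma \ref{disturb}}

We bound from above the information that the observer gains about the prefixes $X_i$ without reading them. We then show that each disturbance needs about $g/2$ bits of such information. Let $D(\cdot\|\cdot)$ denote divergence, and let $U$ be the uniform distribution on $\{0,1\}$.

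\begin{lem}\label{bit}
Let $P$ and $\nu$ be distributions on $\{0,1\}$, and let $0<\theta\le1$ satisfy $\theta\nu\le P$. Then
\[
-\theta\sum_o\nu(o)\log(2P(o))\le2D(P\|U)+\frac\theta2D(\nu\|P).
\]
\end{lem}
\begin{IEEEproof}
We use natural logarithms. Let $P$ take the values $(1\pm\epsilon)/2$ with $\epsilon\ge0$, so that $D(P\|U)\ge\epsilon^2/2$. If $\epsilon\ge1/2$, the left side is at most $\max_xx\ln(1/2x)<1/4\le2D(P\|U)$. If $\epsilon<1/2$, Jensen's inequality gives
\[
-2\sum_o\nu(o)\ln(2P(o))-D(\nu\|P)\le\ln\sum_o\frac1{4P(o)}=\ln\frac1{1-\epsilon^2}\le2\epsilon^2.
\]
Multiplying by $\theta/2$ proves the claim.
\end{IEEEproof}

Put $X_i=\bot$ if seat $i$ is not single, and let $X=(X_1,\dots,X_n)$. Let ${\cal D}(X_i)$ consist of the key bits of $X_i$ and its points outside $E_a$, with ${\cal D}(\bot)=\emptyset$. These sets are disjoint, and ${\cal D}(X)$ denotes their union. During the block, the observer replays the round-$a$ occupant of every seat drawn. Hence it reads each element of ${\cal D}(X)$ exactly once, and $V_{a+R}$ determines $X$.

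Let $Z$ be $X$ or one of the $X_i$. Write $Y$ for a single observation in the block, which may be a seat, a message or a bit, and write $W$ for the view before it. Call the observation \emph{direct} for $Z$ if it reads an element of ${\cal D}(Z)$. This property is determined by $W$ and $Z$. Define
\[
G(Z)=\E\sum_{\text{not direct}}\log\frac{\Pr\{Y\mid W,Z\}}{\Pr\{Y\mid W\}},\qquad
\Lambda(Z)=\E\sum_{\text{direct}}d.
\]
Each term of $G(Z)$ has nonnegative expectation given $W$ and $Z$. By disjointness, $\Lambda(X)=\sum_i\Lambda(X_i)$. For a direct observation, the logarithm in the definition of $G$ would equal $1-d$. The chain rule therefore gives
\begin{equation}
H(Z\mid V_a)=G(Z)+\E|{\cal D}(Z)|-\Lambda(Z).\label{identity}
\end{equation}

Given $V_a$ and the length of $X_i$, the bits at ${\cal D}(X_i)$ form a prefix-free description of $X_i$. Thus $H(X_i\mid V_a)\le\E|{\cal D}(X_i)|+\eta_i$, where $\eta_i$ is the entropy of the length, with $\bot$ counted as a separate value. Let $q_i$ be the probability that $i$ is single. Since $\sum_iq_i\le R\le n$, concavity gives
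\[
\sum_i\eta_i\le\sum_iq_i\log\frac{e(Q+1)}{q_i}\le R\log(en(Q+1))\le3R\log Q.
\]
By (\ref{identity}) and subadditivity of entropy,
\begin{equation}
\sum_iG(X_i)\le\Lambda(X)+3R\log Q,\qquad G(X)\le\Lambda(X)+3R\log Q.\label{two}
\end{equation}

Consider a bit read with view $W$. Let $P$ be its conditional distribution, let $\theta$ be the conditional probability that it is not direct for $X$, and let $\nu$ be its distribution in that case. Since $\E[d\mid W]=D(P\|U)$, Lemma \ref{bit} shows that its contribution to $\Lambda(X)$ is at most $3D(P\|U)+(\theta/2)D(\nu\|P)$. This also holds for $\theta=0$, with the last term omitted. By convexity of divergence, its contribution to $G(X)$ is at least $\theta D(\nu\|P)$. Hence $\Lambda(X)\le3\Delta+G(X)/2$. Together with (\ref{two}), this gives $\Lambda(X)\le6\Delta+3R\log Q$, and so
\begin{equation}
\sum_iG(X_i)\le6\Delta+6R\log Q.\label{upperG}
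\end{equation}

Next fix a sub-block $(b,b+R/r]$, a value of $V_b$, and a value $\xi\ne\bot$ of $X_i$. Starting after round $b$, stop the observations as soon as one of the following happens:
\begin{itemize}
\item seat $i$ has been drawn in the block;
\item Step 3 of the last round of the sub-block is about to begin;
\item a point of $\xi$ is about to be read.
\end{itemize}
Given $X_i=\xi$, no observation before the stop is direct, and a stop of the third kind means that the sub-block is disturbed. Let $\beta$ be the probability of such a stop given $V_b$ and $X_i=\xi$. Let $\beta'$ be its probability given $V_b$ alone, for the same fixed $\xi$.

No round strictly between $b$ and $b+R/r$ is divisible by $r^j$. So any point $y$ read in the sub-block before its final Step 3 has $\Pr\{y\in\cQ\mid W\}\ge\delta_{j-1}$ when it is read. In Step 1 this probability is one. By (\ref{light}), a fixed $y\notin E_b$ is therefore read in this period with probability at most $\delta_j/\delta_{j-1}=2^{-g}$, given $V_b$. Hence $\beta'\le Q2^{-g}\le2^{-g/2}$.

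The observations before the stop contribute to $G(X_i)$ the divergence between their distributions with and without the condition $X_i=\xi$. By the data processing inequality, this is at least $\beta\log(1/\beta')-1\ge\beta g/2-1$. Averaging, and summing over the $r$ sub-blocks, we obtain
\[
G(X_i)\ge\frac g2\,\E N_i-rq_i.
\]
The lemma follows from (\ref{upperG}) and $\sum_iq_i\le R$.

\subsection{The proof of Theorem \ref{scheme}}

\emph{Correctness.} We claim that a current leaf key of the main tree, together with the messages and announced keys of the phase, yields all node keys on its path and all keys held by the children on that path. We use induction on the round, and then on the height.

The leaves below $S$ obtain the seed and can compute the whole family. The leaves below $A$ derive the node key from the key that $A$ holds. In the plain state, $B$ holds the node key. In the split state $(e,i)$, the leaves below $B$ compute $k_{e,i}=w_{e,i}\oplus f(b_e)$, so they need $w_{e,i}$. There are three cases.
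\begin{itemize}
\item If $i\ge2$, then $w_{e,i}=a_{e,i-1}$ was held by $A$ when $A$ was last hit.
\item If $i=e=1$, then $w_{e,i}=b_0$ was held by $A$ when $A$ was last hit.
\item If $i=1<e$, then $w_{e,i}=b_{e-1}$ was held by $B$ when a hit on $B$ ended the previous run of split states.
\end{itemize}
In each case the hit was accompanied by the announcement of a leaf key below that child. By induction, this leaf key yields $w_{e,i}$. The claim follows. The remaining members of the main tree know the old root key, so they can read every announcement. Correctness of the side tree is as in LKH. A family has $O(M^2)$ keys, so the running time is polynomial.

\emph{Cost.} Consider a node with $m\ge5$ leaves, and let $\alpha=\lfloor2m/5\rfloor/m$. Successive hits below it fall independently on $S$, $A$ and $B$ with probabilities $1-2\alpha$, $\alpha$ and $\alpha$. A hit costs two ciphertexts if it falls on $S$, or if it falls on $A$ and the previous hit did not. Otherwise it costs one. Apart from the first hit of the phase, the expected cost per hit is thus
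\[
1+(1-2\alpha)+\alpha(1-\alpha)=\frac{36}{25}+O(1/m)=\gamma H(1-2\alpha,\alpha,\alpha)+O(1/m),
\]
because $H(1/5,2/5,2/5)=\log5-4/5$. The node is updated with probability $m/n$ per round. By the chain rule, the sum of $(m/n)H(1-2\alpha,\alpha,\alpha)$ over the nodes is at most $\log n$. The error terms sum to $O(1)$, since there are $O(n)$ nodes. The small nodes, announcements and group keys add $O(1)$ ciphertexts per round.

Building the main tree and paying for the first hits takes $O(n)$ ciphertexts per phase, or $O(\sqrt{\log n})$ per round. In the side tree, an arrival creates $O(1)$ nodes in the amortized sense, as in a binary counter. A withdrawal from the side tree costs $O(\log n)$ and occurs with probability at most $M/n$. This proves the cost bound.

\emph{Security.} Fix the sequence of seats and a round $t$. The coalition consists of everyone who is not a member in round $t$. Call a key of the main tree \emph{retired} if its use has ended by the end of round $t$. We declare the following keys \emph{exposed}:
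\begin{itemize}
\item the private keys of the coalition, all group keys except $K_t$, and all keys generated in other phases;
\item each key of the side tree that has a member of the coalition below it while it is in use;
\item all retired keys, and all keys in the family of a retired seed;
\item $k_{e,i+1}$, whenever $b_e$ and $a_{e,i}$ of the same family are retired.
\end{itemize}
No key of the main tree that is in use at the end of round $t$, or later in the phase, is exposed. In particular, a key of the last kind is never used after $b_e$ retires. The side root key of round $t$ and $K_t$ are not exposed either.

We claim that a key derived from, or sent under, an exposed key is exposed. In the side tree, a key is sent only under keys with a subset of its members. A coalition member who received a leaf key in this phase has withdrawn, so that leaf key is retired. In Algorithm \ref{node}, a key sent under the key of a child retires no later than the key of that child, and a node key retires no later than the key from which it is derived. Finally, a leaf key announced under a retired root key is itself retired. These cases prove the claim.

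Furthermore, if $b_e$ is exposed, then $w_{e,i}$ and $k_{e,i}$ are either both exposed or both unexposed. This is clear if the seed is retired. Otherwise $b_e$ is retired, and so are $w_{e,1}=b_{e-1}$ and $k_{e,1}$. For $i\ge2$, both keys are exposed exactly when $a_{e,i-1}$ is retired.

In the order of generation, each key and each ciphertext is either fresh or masked by a value of $f$ with a new label. They are therefore all independent and uniform. We may sample them first, and then program the oracle at one argument per label so that the defining equations hold.

Now consider the experiment in which this programming is omitted whenever the argument is an unexposed key. The two experiments agree until the adversary queries such an argument with its label. By the two preceding closure properties, everything available to the adversary in the second experiment depends on the unexposed keys only through sums $w_{e,i}\oplus k_{e,i}$ of two unexposed keys. These pairs are disjoint. Hence each unexposed key is uniform given all that information. Each query hits an omitted argument with probability at most $2^{-\ell}$, and each listed string equals $K_t$ with probability at most $2^{-\ell}$. The adversary succeeds with probability at most $2\cdot2^{\lambda-\ell}=1/4$.

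\end{document}
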